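\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\Hb}{\mathcal{H}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{The cost of hard-wiring a conservation law\\ in quantum machine learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum learning model can respect a linear conservation law on its labels in two ways: by restricting the states it prepares, or by using measurement operators that satisfy the law identically. Bowles et al.\ proposed both. We ask how much memory it takes to move one law from the states into the measurements, while keeping the laws that the measurements already satisfy. For classical models this can be done exactly, and it at most squares the number of memory states. For quantum models the exact cost is unbounded, already for a qutrit. If the label probabilities may change by a fixed $\eps$, we show that the worst-case cost for a model of dimension $d$ is a dimension of order $d^{r}$, where $r=\lceil \pi/(2\arcsin\sqrt{\eps})\rceil-1$. An accuracy of one per cent thus multiplies the number of qubits of a large model by fifteen. We also give an explicit model that compresses $n$ bits into about $\log_2 n$ qubits, and for which every exact conversion needs at least $n-3$ qubits. Finally, if only the zero-sum law has to be satisfied by the new measurements, the factor by which the number of qubits grows drops from order $1/\sqrt{\eps}$ to $O(\log(1/\eps))$.
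\end{abstract}

\section{Introduction}
Prior knowledge about data is most reliable when it is built into the architecture of a learning model, since it then survives every choice of parameters. There is usually more than one place where it can be built in, and the choice can affect how large the model has to be. In this work we study this choice for quantum models and linear conservation laws.

Bowles, Wright, Farkas, Killoran and Schuld \cite{bowles} considered multi-task models whose labels have expectation values that sum to zero. They linked this inductive bias to generalised contextuality \cite{spekkens} and gave two ways to encode it. In the \emph{state-based} approach, the observables $\mathcal{O}_k$ are arbitrary and the circuit only prepares states in which $\sum_k\mathcal{O}_k$ has zero mean. In the \emph{measurement-based} approach, the circuit is arbitrary and $\sum_k\mathcal{O}_k=0$. In the second case we will say that the law is \emph{hard-wired}. Hard-wiring is attractive because no error in the state preparation can break the law. It is also the quantum counterpart of measurement noncontextuality, and it is required of the effects in any quantum realisation of a contextuality scenario \cite{cfw,tzua}.

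Are the two approaches equally powerful? To our knowledge they have not been compared. We do so by asking for the dimension needed to reproduce a state-based model with its law hard-wired, without undoing any law that was hard-wired before (Section \ref{sec:laws}). For classical models, and more generally for noncontextual ones, the conversion can be made exact at a polynomial cost.

Our main result gives the cost for quantum models, up to a constant factor, at every accuracy (Section \ref{sec:main}). It is always an integer power of the original dimension. The power increases by one each time the allowed error drops below one of the values $\sin^2(\pi/(2r+2))$, $r=1,2,\ldots$ In Section \ref{sec:high} we give a bound that is uniform in the dimension and the error, and a toy problem in which exact hard-wiring removes an exponential saving in memory. In Section \ref{sec:lone} we show that the zero-sum law is much cheaper to hard-wire if all other laws may be given up.

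Several earlier works are close to ours. The classical cost of keeping all linear relations is studied as the restricted nonnegative rank \cite{gillis}. In dual form, our problem is to eliminate one variable from a linear matrix inequality. Projections of spectrahedra need not be spectrahedra \cite{ramana}, so some obstruction to exact conversion is to be expected, but this does not indicate the cost of approximation. The nearest quantitative results concern programmable processors \cite{nc,kpp,yrc,schoute} and coherent state exchange \cite{ltw}. In the latter, Leung, Toner and Watrous show that the best error is inverse quadratic in the number of auxiliary qubits, up to constants. Our constructions adapt their catalyst state, including the use of sine weights, which they attribute to Shor. Our thresholds also appear in the work of Navascu\'es and Popescu on energy-conserving measurements \cite{np}, where $r$ is the dimension of a battery rather than an exponent.

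The lower bounds in those works concern devices that act as quantum channels. A converted learning model only has to reproduce statistics, and so it is related to the original by a map that is positive but need not be completely positive (see \cite{hkm} for this distinction). We overcome this with the matrix Fej\'er--Riesz theorem. The exact thresholds then follow from a variant of the Haagerup--de la Harpe inequality for nilpotent contractions \cite{hdlh}.

\tableofcontents

\section{Conservation laws in quantum learning models}\label{sec:laws}
In this section we set up the problem and solve its classical version. Throughout, $[w]=|w\rangle\langle w|$ for a vector $w$ that need not be normalised, and $\|\cdot\|$ is the Euclidean or operator norm.

\subsection{Models and laws}
A \emph{quantum multi-task model} of dimension $d$ consists of states $\rho_x$ on $\CC^d$, indexed by a finite set of inputs, and effects $0\le E_k\le\I$ for $k=1,\ldots,m$. Task $k$ returns the label $+1$ with probability $\mathcal{P}^k(+1|x)=\tr(\rho_xE_k)$, and $-1$ otherwise. Its observable is $\mathcal{O}_k=2E_k-\I$. The effects need not be projections.

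\begin{definition}[Obeyed and hard-wired laws]
A \emph{law} is a real vector $(\alpha_0,\ldots,\alpha_m)$. Its \emph{bias operator} in a given model is
\begin{align}
\Hb=\alpha_0\I+\sum_{k=1}^m\alpha_kE_k .
\end{align}
The model \emph{obeys} the law if $\tr(\rho_x\Hb)=0$ for all $x$, and \emph{hard-wires} it if $\Hb=0$.
\end{definition}

The \emph{zero-sum law} is the one with $\Hb=\sum_k\mathcal{O}_k$. Whether a law is obeyed depends only on the statistics. In fact the obeyed laws are just the operational equivalences between effect densities of \cite{bowles}, as one sees by moving the negative terms to the other side, rescaling, and padding with the null effect.

We call a state \emph{balanced} if $\tr(\rho\Hb)=0$. Every balanced state is a mixture of balanced pure states. Indeed, the traceless operator $\rho^{1/2}\Hb\rho^{1/2}$ has zero diagonal in the Fourier transform $(z_i)$ of its eigenbasis, and $\rho=\sum_i[\rho^{1/2}z_i]$.

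\subsection{Hard-wiring a law}
\begin{problem}[Moving a law from the states to the measurements]\label{prob}
Consider a model $\{\rho_x,E_k\}$ and a law that it obeys. Construct a model $\{\sigma_x,E_k'\}$, with the same inputs and tasks, such that
\begin{enumerate}[(i)]
\item $|\tr(\sigma_xE_k')-\tr(\rho_xE_k)|\le\eps$ for all $x$ and $k$;
\item the given law is hard-wired;
\item every law that is hard-wired in the original model remains hard-wired.
\end{enumerate}
\end{problem}

We call a solution an \emph{$\eps$-conversion}. Condition (iii) ensures that one guarantee is not bought by giving up another. If the bias operators of all obeyed laws are multiples of $\Hb$, then (ii) and (iii) say that operationally equivalent effect densities are represented by equal operators.

\begin{definition}[Cost of hard-wiring]
$D(d,\eps)$ is the least $D\le\infty$ such that every model of dimension at most $d$, with any law that it obeys, has an $\eps$-conversion of dimension at most $D$.
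\end{definition}

Every model has an exact conversion, namely the lookup table $\sigma_x=|x\rangle\langle x|$, $E'_k=\sum_x\mathcal{P}^k(+1|x)|x\rangle\langle x|$. The quantity $D(d,\eps)$ asks for a bound that does not grow with the number of inputs or tasks.

\subsection{Classical and noncontextual models}\label{sec:classical}
Suppose that all states and effects are diagonal. The balanced diagonal states form a hyperplane section of a simplex. Each vertex of this section is either a basis state on which $\Hb$ vanishes, or a mixture of two basis states on which $\Hb$ has opposite signs. Using these vertices as memory states gives an exact conversion of dimension at most $\max(d,d^2/4)$. This is one step of Fourier--Motzkin elimination.

A polynomial bound also holds for every model that is noncontextual in the sense of \cite{bowles}, by an argument of Gitton and Woods \cite{gitton}. Let $\mathcal{V}$ be the span of the vectors $(1,\mathcal{P}^1(+1|x),\ldots,\mathcal{P}^m(+1|x))$, so that $\dim\mathcal{V}\le d^2$. In a noncontextual ontological model, the density of each ontic state is a linear functional on $\mathcal{V}$, and its responses form a vector in $\mathcal{V}$. The resulting rank-one maps integrate to the identity on $\mathcal{V}$. By Carath\'eodory's theorem, a nonnegative combination of at most $d^4$ of them already gives the identity. The corresponding ontic states form a diagonal model that has the same statistics and hard-wires every obeyed law. Any cost above $d^4$ therefore requires contextuality.

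\section{The cost of hard-wiring}\label{sec:main}
\subsection{Summary of main result}
For integers $r\ge0$ define
\begin{align}
\theta_r=\frac{\pi}{2r+2},\qquad \eps_r=\sin^2\theta_r .
\end{align}

\begin{theorem}[Cost of hard-wiring one law]\label{thm:main}
Let $0<\eps<1$, and let
\begin{align}
r=\left\lceil\frac{\pi}{2\arcsin\sqrt{\eps}}\right\rceil-1
\end{align}
be the least integer with $\eps_r\le\eps$. There is a constant $c_\eps>0$ such that, for all $d$,
\begin{align}
c_\eps\,d^{\,r}\;\le\; D(d,\eps)\;\le\;\binom{d+r-1}{r}\;\le\; d^{\,r}.
\end{align}
\end{theorem}

For large models, $r$ is the factor by which the number of qubits must grow in the worst case. Some values are as follows.
\begin{center}
\begin{tabular}{c|ccccccc}
$r$&1&2&3&4&5&14&15\\\hline
$\eps_r$&0.5&0.25&0.1464&0.0955&0.0670&0.0109&0.0096
\end{tabular}
\end{center}
Doubling the memory, which gives an exact conversion classically, therefore leaves an error of $1/4$. Any factor below three does no better asymptotically. The worst case occurs for a very simple bias operator: $\sigma_z$ on one qubit and the identity on the rest.

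\subsection{Constructing a conversion}
We first prove the upper bound. For $r\ge1$ we use the positive weights
\begin{align}\label{eq:c}
c_j=\sqrt{\tfrac{2}{r+1}}\,\sin\big((2j+1)\theta_r\big)\quad(0\le j\le r),\qquad
c_j'=\sqrt{\tfrac{2}{r+1}}\,\sin\big((2j+2)\theta_r\big)\quad(0\le j<r).
\end{align}
Both sequences are unit vectors, both are symmetric under reversal, and $c_j+c_{j+1}=2c_j'\cos\theta_r$. Hence
\begin{align}\label{eq:overlap}
\sum_{j<r}c_j'c_j=\sum_{j<r}c_j'c_{j+1}=\cos\theta_r .
\end{align}

\begin{lemma}[A channel with balanced outputs]\label{lem:channel}
Let $r\ge1$, and let $\Hb$ be a Hermitian operator on $\CC^d$ that has a balanced state. There is a channel $\Phi$, from a system of dimension at most $\binom{d+r-1}{r}$ to $\CC^d$, such that all outputs of $\Phi$ are balanced, and for every balanced $\rho$ some state $\sigma$ satisfies $\Phi(\sigma)\ge(1-\eps_r)\rho$.
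\end{lemma}

\begin{proof}
If $\Hb$ is semidefinite, take the inclusion of its kernel. Assume next that $\Hb$ is indefinite and invertible. Let $\mathcal{V}_\pm$ be its positive and negative spectral subspaces, and let $e_\pm$ be unit eigenvectors for its largest and smallest eigenvalues. Put $G=|\Hb|^{-1/2}$ and
\begin{align}
\mathcal{K}&=\bigoplus_{j=0}^r\mathcal{K}_j,\qquad \mathcal{K}_j=\Sym^j\mathcal{V}_+\otimes\Sym^{r-j}\mathcal{V}_-,\\
\mathcal{E}&=\mathcal{K}_0\oplus\mathcal{K}_r\oplus\bigoplus_{j=0}^{r-1}\Sym^j\mathcal{V}_+\otimes\Sym^{r-1-j}\mathcal{V}_- .
\end{align}
Then $\mathcal{K}\cong\Sym^r\CC^d$ has dimension $\binom{d+r-1}{r}$.

Define isometries $A_\pm:\mathcal{K}\to\mathcal{V}_\pm\otimes\mathcal{E}$ as follows. On each $\mathcal{K}_j$ that contains a tensor factor $\mathcal{V}_\pm$, the map $A_\pm$ splits off one such factor. On the remaining summand, which is $\mathcal{K}_0$ for $A_+$ and $\mathcal{K}_r$ for $A_-$, it acts as $\zeta\mapsto e_\pm\otimes\zeta$. The map $W=(G\otimes\I)(A_++A_-)$ is injective, and
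\begin{align}
W^\dagger(\Hb\otimes\I)W=A_+^\dagger A_+-A_-^\dagger A_-=0 .
\end{align}
Let $\Phi$ be the partial trace over $\mathcal{E}$, acting on states supported on the range of $W$. All its outputs are balanced.

By convexity it suffices to find $\sigma$ for a balanced unit vector $\psi=\psi_++\psi_-$, where $\psi_\pm\in\mathcal{V}_\pm$. Balance means that $|\Hb|^{1/2}\psi_+=hu$ and $|\Hb|^{1/2}\psi_-=hv$ for unit vectors $u,v$ and a common $h>0$. Put $\zeta=h\sum_jc_j\,u^{\otimes j}\otimes v^{\otimes(r-j)}$ and $f_j=u^{\otimes j}\otimes v^{\otimes(r-1-j)}$. Then
\begin{align}
W\zeta=\sum_{j<r}(c_{j+1}\psi_++c_j\psi_-)\otimes f_j+c_0\,hGe_+\otimes v^{\otimes r}+c_r\,hGe_-\otimes u^{\otimes r}.
\end{align}
The vectors $f_j$, $v^{\otimes r}$ and $u^{\otimes r}$ are orthonormal in $\mathcal{E}$. By the choice of $e_\pm$ we have $\|hGe_\pm\|\le\|\psi_\pm\|$, and so $\|W\zeta\|\le1$. By \eqref{eq:overlap}, contracting $W\zeta$ with the unit vector $\sum_jc_j'f_j$ leaves $\cos\theta_r\,\psi$. The state $\sigma=[W\zeta]/\|W\zeta\|^2$ therefore satisfies $\Phi(\sigma)\ge\cos^2\theta_r[\psi]$, as required.

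Finally, let $\Hb$ be indefinite and singular. Apply the construction to $\Hb_t=\Hb+t\Pi$, where $\Pi$ projects onto the kernel, and take a limit of the channels along a sequence $t\downarrow0$. The outputs of the limit are balanced for $\Hb$. Any $\rho$ that is balanced for $\Hb$ becomes balanced for $\Hb_t$ after mixing in $[e_-]$ with weight $O(t)$, and a limit point of the corresponding states $\sigma_t$ satisfies the claim.
\end{proof}

Now put $E_k'=\Phi^\dagger(E_k)$, and let $\sigma_x$ be the state that the lemma assigns to $\rho_x$. Conditions (ii) and (iii) hold because $\Phi^\dagger$ is linear and unital with $\Phi^\dagger(\Hb)=0$. Condition (i) holds because $\Phi(\sigma_x)=(1-\eps_r)\rho_x+\eps_r\tau_x$ for some state $\tau_x$. This proves the upper bound in Theorem \ref{thm:main}. Since $\Phi$ depends only on $\Hb$, the same construction works for tasks with more than two labels.

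\subsection{Linking conversions to positive maps}\label{sec:linking}
A general conversion need not come from a channel. The next lemma extracts the structure that we can rely on.

\begin{lemma}[The positive map of a conversion]\label{lem:map}
Let $a_1,\ldots,a_p,b_1,\ldots,b_n$ be an orthonormal basis of $\CC^{p+n}$, with $p,n\ge1$, and suppose that $D(p+n,\eps)$ is finite. For some $D\le D(p+n,\eps)$ there is a positive real-linear map $\Lambda$, from Hermitian operators on $\CC^{p+n}$ to Hermitian operators on $\CC^D$, such that
\begin{align}\label{eq:Lambda}
\sum_i\Lambda[a_i]=\sum_i\Lambda[b_i]=\I,\qquad \big\|\Lambda[u+v]\big\|\ge4(1-\eps)
\end{align}
for all unit vectors $u\in\operatorname{span}\{a_i\}$ and $v\in\operatorname{span}\{b_i\}$.
\end{lemma}

\begin{proof}
Let $\Hb=\sum_i[a_i]-\sum_i[b_i]$, whose balanced unit vectors are the vectors $\psi=(u+v)/\sqrt2$. Choose a dense sequence of these, and a dense sequence of effects that includes the projections onto them. The $t$-th test model has the first $t$ vectors as its states. Its effects are the first $t$ effects $E$, their complements $\I-E$, and $(\I+\Hb)/2$. The observables sum to $\Hb$, so the zero-sum law is obeyed.

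For large $t$ the effects span all Hermitian operators. Take an $\eps$-conversion of dimension at most $D(p+n,\eps)$. By (iii), the assignment $E_k\mapsto E_k'$ extends to a unital linear map $\Psi_t$, and by (ii), $\Psi_t(\Hb)=0$. These maps are uniformly bounded, since they send a fixed basis of effects to effects. A subsequence with constant output dimension therefore converges to a map $\Psi$. By density $\Psi$ is positive, and by (i) and density $\|\Psi[\psi]\|\ge1-\eps$ for all balanced $\psi$. Put $\Lambda=2\Psi$.
\end{proof}

The test models have the state-based form of \cite{bowles}: each state is obtained from one balanced state by a unitary that commutes with $\Hb$. Moreover, for large $t$ their states span the hyperplane orthogonal to $\Hb$, so every obeyed law has a bias operator proportional to $\Hb$.

As a substitute for Kraus operators we use the matrix Fej\'er--Riesz theorem on the real line \cite{rr}, in the following form. \emph{If $L(t)=t^2L_2+tL_1+L_0$ has Hermitian $D\times D$ coefficients and $L(t)\ge0$ for all real $t$, then there are $D\times D$ matrices $C$ and $B$ with}
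\begin{align}\label{eq:FR}
L(t)=(tC+B)^\dagger(tC+B)\quad\text{for all real }t.
\end{align}
Multiplying both matrices on the left by a unitary, we can take $C=L_2^{1/2}$.

Fix $a\in\{a_1,\ldots,a_p\}$, and write $X=\Lambda[a]$ and $Y_i=\Lambda[b_i]$. Applying \eqref{eq:FR} to $\Lambda[ta+b_i]$, separately for each $i$, gives matrices $B_i$ with
\begin{align}\label{eq:B}
B_i^\dagger B_i=Y_i,\qquad \sum_iB_i^\dagger B_i=\I,\qquad \Lambda\big(|a\rangle\langle b_i|+|b_i\rangle\langle a|\big)=X^{1/2}B_i+B_i^\dagger X^{1/2}.
\end{align}
For a unit vector $v=\sum_iv_ib_i$ with \emph{real} coefficients, put $B_v=\sum_iv_iB_i$, $T_v=X^{1/2}B_v$ and $Y_v=\Lambda[v]$. Then $0\le X,Y_v\le\I$, and $\|B_v\|\le1$ by the Cauchy--Schwarz inequality. By linearity,
\begin{align}\label{eq:expand}
\Lambda[a+v]=X+Y_v+T_v+T_v^\dagger .
\end{align}

\subsection{Bounding all conversions}
The lower bound has two steps. We show that a small dimension makes $T_v$ almost nilpotent for some $v$, and that nilpotency bounds the norm of \eqref{eq:expand}.

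\begin{lemma}[Small dimension forces approximate nilpotency]\label{lem:nil}
In the setting above let $n=p$, and choose $a$ so that $\tr X\le D/p$, which is possible by \eqref{eq:Lambda}. For all integers $r\ge1$ and $1\le s\le p$ there is a real unit vector $v$ with
\begin{align}\label{eq:nil}
\max\Big\{\big\|T_v^{\,r}X^{1/2}\big\|,\ \big\|Y_v^{1/2}T_v^{\,r-1}X^{1/2}\big\|\Big\}\le\frac{r}{\sqrt s}+\sqrt{\frac{2s^rD}{p^{r+1}}+\frac{2r}{s}} .
\end{align}
\end{lemma}

\begin{proof}
Write $T_i=X^{1/2}B_i$, and $T_J=T_{i_j}\cdots T_{i_1}$ for a tuple $J=(i_1,\ldots,i_j)$, with $T_J=\I$ for the empty tuple. By \eqref{eq:B} we have $T_i^\dagger T_i\le Y_i$. Hence $\sum_JT_J^\dagger T_J\le\I$, where the sum is over all tuples of a given length.

For a set $S\subseteq\{1,\ldots,p\}$ of size $s$, define
\begin{align}
Z(S)=\sum_{(J,i)}\tr\big(X^{1/2}T_J^\dagger Y_iT_JX^{1/2}\big),
\end{align}
summing over all $(J,i)\in S^{r-1}\times S$ with $r$ distinct entries. The terms are nonnegative, and their sum over all of $\{1,\ldots,p\}^r$ is at most $\tr X$. A uniformly random $S$ contains $r$ given distinct indices with probability at most $(s/p)^r$. We can therefore fix $S$ with $Z(S)\le s^rD/p^{r+1}$. Take $v=s^{-1/2}\sum_{i\in S}b_i$.

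For $j\le r$ we have $T_v^{\,j}=s^{-j/2}\sum_{J\in S^j}T_J$. At most $r^2s^{j-1}$ of these tuples have a repeated entry, so by Cauchy--Schwarz they contribute an operator of norm at most $r/\sqrt s$. Let $U_j$ be the contribution of the other tuples, and let $\sum'$ denote a sum over them. For a unit vector $\xi$, Cauchy--Schwarz gives
\begin{align}
\big\|U_rX^{1/2}\xi\big\|^2&\le\sideset{}{'}\sum_{J\in S^r}\big\|T_JX^{1/2}\xi\big\|^2\le Z(S),\\
\big\|Y_v^{1/2}U_{r-1}X^{1/2}\xi\big\|^2&\le\sideset{}{'}\sum_{J\in S^{r-1}}\big\|Y_v^{1/2}T_JX^{1/2}\xi\big\|^2.\label{eq:second}
\end{align}
For each $J$ in \eqref{eq:second}, split $v=v'+v''$, where $v''$ is the part supported on the entries of $J$. We have $[v]\le2[v']+2[v'']$, $\|v'\|\le1$ and $\|v''\|^2\le r/s$. Positivity of $\Lambda$ then gives
\begin{align}
Y_v\le2\sum_{i\in S\setminus J}Y_i+\frac{2r}{s}\,\I .
\end{align}
Thus \eqref{eq:second} is at most $2Z(S)+2r/s$, which proves \eqref{eq:nil}.
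\end{proof}

Haagerup and de la Harpe \cite{hdlh} showed that a contraction with $T^{r+1}=0$ satisfies $T+T^\dagger\le2\cos(\pi/(r+2))\,\I$. This would miss our thresholds by one step, so we need a version that also accounts for $X$ and $Y$.

\begin{lemma}[A nilpotency inequality with boundary terms]\label{lem:hh}
Let $0\le X,Y\le\I$ and $\|B\|\le1$ be operators on a Hilbert space of any dimension, and put $T=X^{1/2}B$. If $r\ge1$ and $T^rX^{1/2}=Y^{1/2}T^{r-1}X^{1/2}=0$, then
\begin{align}
X+Y+T+T^\dagger\le4(1-\eps_r)\,\I .
\end{align}
\end{lemma}

\begin{proof}
Let $\mathcal{F}_0$ be the whole space, and for $j\ge1$ let $\mathcal{F}_j$ be the closed range of $T^{j-1}X^{1/2}$. Since $T=X^{1/2}B$, these spaces decrease and $T\mathcal{F}_j\subseteq\mathcal{F}_{j+1}$. By assumption $\mathcal{F}_{r+1}=0$ and $Y$ vanishes on $\mathcal{F}_r$. Let $P_j$ project onto $\mathcal{F}_j\ominus\mathcal{F}_{j+1}$ for $0\le j\le r$. Then
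\begin{align}\label{eq:XY}
X\le\I-P_0,\qquad Y\le\I-P_r,\qquad P_0T=0 .
\end{align}

For a unit vector $\xi$ put $x_j=\|P_j\xi\|$ and $y_j=\|P_{j+1}T\xi\|$. The component of $T\xi$ orthogonal to $\mathcal{F}_{j+2}$ depends only on the component of $\xi$ orthogonal to $\mathcal{F}_{j+1}$. As $T$ is a contraction,
\begin{align}\label{eq:partial}
y_0^2+\cdots+y_j^2\le x_0^2+\cdots+x_j^2\qquad(0\le j<r).
\end{align}
With $c_j$ from \eqref{eq:c}, the ratios
\begin{align}
w_j=\frac{c_{j+1}}{c_j}=\cos2\theta_r+\sin2\theta_r\cot\big((2j+1)\theta_r\big)\qquad(0\le j<r)
\end{align}
are positive and decreasing. Summation by parts in \eqref{eq:partial} therefore gives $\sum_{j<r}w_jy_j^2\le\sum_{j<r}w_jx_j^2$. It follows that
\begin{align}
\langle\xi|T+T^\dagger|\xi\rangle\le\sum_{j<r}2x_{j+1}y_j\le\sum_{j<r}\Big(w_jy_j^2+\frac{x_{j+1}^2}{w_j}\Big)\le\sum_{j<r}\Big(w_jx_j^2+\frac{x_{j+1}^2}{w_j}\Big).
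\end{align}
For $0<j<r$, the coefficient of $x_j^2$ in the last sum is $(c_{j+1}+c_{j-1})/c_j=2\cos2\theta_r$. For $j=0$ and $j=r$ it is $\sin3\theta_r/\sin\theta_r=2\cos2\theta_r+1$. The sum thus equals $2\cos2\theta_r+x_0^2+x_r^2$. By \eqref{eq:XY}, $\langle\xi|X+Y|\xi\rangle\le2-x_0^2-x_r^2$, and the total is at most $2+2\cos2\theta_r=4(1-\eps_r)$.
\end{proof}

We can now finish the proof of Theorem \ref{thm:main}. Since $D(d,\eps)\ge1$ is nondecreasing in $d$, it suffices to show, for every $r\ge0$, that
\begin{align}\label{eq:goal}
\eps<\eps_r\quad\Longrightarrow\quad\inf_{p\ge1}\frac{D(2p,\eps)}{p^{r+1}}>0 .
\end{align}
Take $\Lambda$ from Lemma \ref{lem:map} with $n=p$. For $r=0$, choose $a_i$ and $b_j$ such that $\Lambda[a_i]$ and $\Lambda[b_j]$ have trace at most $D/p$. From $[a_i+b_j]\le2[a_i]+2[b_j]$ and \eqref{eq:Lambda} we obtain $D\ge(1-\eps)p$.

For $r\ge1$, suppose that the ratio in \eqref{eq:goal} tends to zero along a sequence of values of $p$, which necessarily tends to infinity. Let $s\to\infty$ so slowly that $s\le p$ and $s^rD/p^{r+1}\to0$. Lemma \ref{lem:nil} gives sequences of matrices $X$, $Y_v$ and $B_v$ for which both norms in \eqref{eq:nil} tend to zero.

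Consider the C*-algebra of bounded sequences of matrices of these sizes, modulo the sequences that tend to zero, and represent it faithfully on a Hilbert space. The norm of an element is the limit superior of the norms of its entries. The images of our three sequences satisfy the hypotheses of Lemma \ref{lem:hh} exactly. By \eqref{eq:Lambda} and \eqref{eq:expand}, the resulting operator $X+Y+T+T^\dagger$ is positive and has norm at least $4(1-\eps)$. Hence $\eps\ge\eps_r$. This proves \eqref{eq:goal}, and with it Theorem \ref{thm:main}.

\section{Hard-wiring at high accuracy}\label{sec:high}
The constant $c_\eps$ in Theorem \ref{thm:main} is not explicit, so the theorem gives no useful lower bound when $d$ is fixed and $\eps$ tends to zero. The following bound covers this regime.

\begin{theorem}[Uniform lower bound]\label{thm:uniform}
For $d\ge3$, $\eps\ge0$ and every even $N\ge2$ with $N\sqrt\eps\le1/8$,
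\begin{align}
D(d,\eps)\ge\frac12\binom{d+N-2}{N}^{1/2}.
\end{align}
In particular, $D(3,0)=\infty$.
\end{theorem}

For $0<\eps\le10^{-5}$, the largest admissible $N$ is at least $38$ and is within a constant factor of the integer $r$ of Theorem \ref{thm:main}. Since $\log\binom{i+j}{i}$ is of order $i\log(1+j/i)$ for $1\le i\le j$, the two theorems give
\begin{align}
\log D(d,\eps)=\Theta\left(\log\binom{d+r}{r}\right)
\end{align}
with absolute constants, for all such $\eps$ and all $d\ge3$.

\subsection{Recycling the memory}
We will see that the memory of a converted model can emit a copy of the data vector while remaining almost unchanged. The emission can then be repeated, as in the recycling argument of Yang, Renner and Chiribella \cite{yrc}.

\begin{lemma}[Recycling]\label{lem:recycle}
Let $V:\CC^D\to\CC^n\otimes\CC^D$ be a contraction, and let $v$ be a random unit vector in $\mathbb{R}^n$. Suppose that each value of $v$ has a unit vector $\xi_v$ with $\|V\xi_v-v\otimes\xi_v\|\le1/(4N)$. Then $D\ge1/(2\mu_N)$, where
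\begin{align}
\mu_N=\sup_w\ \mathbb{E}_v|\langle v|w\rangle|^N
\end{align}
and $w$ ranges over the values of $v$.
\end{lemma}

\begin{proof}
Applying $V$ to the last factor $N$ times gives a contraction $V_N$ with $\|V_N\xi_v-v^{\otimes N}\otimes\xi_v\|\le1/4$. Therefore
\begin{align}
\tr\Big(V_N^\dagger\big([v^{\otimes N}]\otimes\I\big)V_N\Big)\ge\big\|\big([v^{\otimes N}]\otimes\I\big)V_N\xi_v\big\|^2\ge\tfrac{9}{16}.
\end{align}
Averaging gives $D\,\|\mathbb{E}_v[v^{\otimes N}]\|\ge1/2$. The operator $\mathbb{E}_v[v^{\otimes N}]$ has the same norm as the integral operator with the Gram kernel $\langle v|w\rangle^N$. By the Schur test, this norm is at most $\mu_N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:uniform}]
We may assume that $D(d,\eps)$ is finite. Apply Section \ref{sec:linking} with $p=1$ and $n=d-1$. Then $X=\I$, and $V=\sum_ib_i\otimes B_i$ is an isometry. By \eqref{eq:Lambda} and \eqref{eq:expand}, every real unit vector $v$ has a unit vector $\xi_v$ with $\operatorname{Re}\langle\xi_v|B_v|\xi_v\rangle\ge1-2\eps$. Hence
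\begin{align}
\|V\xi_v-v\otimes\xi_v\|^2=2-2\operatorname{Re}\langle\xi_v|B_v|\xi_v\rangle\le4\eps\le\frac1{(4N)^2}.
\end{align}
Apply Lemma \ref{lem:recycle} with $v$ uniform on the sphere. The even moments of a coordinate of $v$ give
\begin{align}
\frac1{\mu_N^2}=\prod_{i=0}^{N/2-1}\Big(\frac{n+2i}{1+2i}\Big)^2\ge\prod_{i=0}^{N-1}\frac{n+i}{1+i}=\binom{d+N-2}{N},
\end{align}
which proves the claim.
\end{proof}

\subsection{A toy problem with exponential cost}
The test models of Lemma \ref{lem:map} have an unspecified number of tasks. We now give an explicit example with polynomially many.

Let $n\ge2$, $N=\lceil\frac n2\ln n\rceil$ and $M=16N$, and let $a,b_1,\ldots,b_n$ be an orthonormal basis of $\CC^{n+1}$. The inputs are the strings $x\in\{\pm1\}^n$, and the tasks are the pairs $(i,j)$ with $1\le i\le n$ and $0\le j<M$. The states and effects are
\begin{align}\label{eq:toy}
\psi_x=\frac1{\sqrt2}\Big(a+\frac1{\sqrt n}\sum_ix_ib_i\Big),\qquad
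E_{ij}=\Big[\frac{\cos(\pi j/M)}{\sqrt n}\,a+\sin(\pi j/M)\,b_i\Big].
\end{align}
The real span $\mathcal{S}$ of the effects contains $[a]$, $[b_i]$ and $|a\rangle\langle b_i|+|b_i\rangle\langle a|$. There is therefore a law with bias operator $\Hb=[a]-\sum_i[b_i]$, and the model obeys it.

\begin{theorem}[One law can undo an exponential compression]\label{thm:toy}
The model \eqref{eq:toy} has dimension $n+1$ and $O(n^2\log n)$ tasks. Every exact conversion has dimension at least $2^n/11$.
\end{theorem}

The lookup table has dimension $2^n$, so it is optimal to within three qubits.

\begin{proof}
As in Lemma \ref{lem:map}, an exact conversion defines a linear map $\Lambda$ on $\mathcal{S}$ with $\Lambda(E_{ij})=2E'_{ij}\ge0$ and $\Lambda[a]=\sum_i\Lambda[b_i]=\I$. It also satisfies $\tr(\sigma_x\Lambda(Q))=2\langle\psi_x|Q|\psi_x\rangle$ for all $Q\in\mathcal{S}$.

Put $Q_i=[a]/n+[b_i]$. For fixed $i$, the effects $E_{ij}$ form a regular $M$-gon inscribed in the circle of operators $[\cos\phi\;a/\sqrt n+\sin\phi\;b_i]$, whose centre is $Q_i/2$. In particular $\Lambda(Q_i)\ge0$. The polygon contains this circle shrunk by the factor $\cos(\pi/M)$. If we define $\delta$ by $1+2\delta=1/\cos(\pi/M)$, then adding $\delta Q_i$ to any point of the circle gives a nonnegative combination of the $E_{ij}$. After rescaling, this shows that
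\begin{align}
L_i(t)=\Lambda[ta+b_i]+\delta(1+nt^2)\Lambda(Q_i)\ge0\qquad\text{for all real }t.
\end{align}
Factorise $L_i(t)=(tC_i+B_i)^\dagger(tC_i+B_i)$ as in \eqref{eq:FR}, with $C_i=(\I+\delta n\Lambda(Q_i))^{1/2}\ge\I$. Since $\sum_i\Lambda(Q_i)=2\I$, we have $\sum_iB_i^\dagger B_i=(1+2\delta)\I$. Hence
\begin{align}
V=(1+2\delta)^{-1/2}\sum_ib_i\otimes C_i^{-1}B_i
\end{align}
is a contraction.

Let $v=x/\sqrt n$. Each vector $b_i-v_ia$ is orthogonal to $\psi_x$, so $\sum_i\tr(\sigma_xL_i(-v_i))=4\delta$. Some unit vector $\xi_v$ therefore satisfies $\sum_i\|(B_i-v_iC_i)\xi_v\|^2\le4\delta$. Using $\|C_i^{-1}\|\le1$, and $\sqrt\delta\le1.6/M$ for $M\ge16$, we find
\begin{align}
\|V\xi_v-v\otimes\xi_v\|\le2\sqrt\delta+\delta\le\frac4M=\frac1{4N}.
\end{align}
For uniformly random $x$,
\begin{align}
\mu_N=2^{-n}\sum_{j=0}^n\binom nj\Big|1-\frac{2j}n\Big|^N\le2^{1-n}\big(1+e^{-2N/n}\big)^n\le2^{1-n}e .
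\end{align}
Lemma \ref{lem:recycle} now gives a dimension of at least $2^n/(4e)\ge2^n/11$.
\end{proof}

\section{Hard-wiring the zero-sum law on its own}\label{sec:lone}
Our lower bounds all use condition (iii). A user who cares only about the zero-sum law may be willing to drop it, and to let the new effects depend nonlinearly on the old ones. This improves the dependence of the number of qubits on the error exponentially.

\begin{theorem}[Cost of a lone zero-sum law]\label{thm:lone}
There is an absolute constant $C$ with the following property. Let $d\ge2$ and $0<\eps\le1/2$. For every model of dimension $d$ that obeys the zero-sum law, there is a model of dimension at most $d^{\,C\log(1/\eps)}$ that satisfies (i) and whose observables sum to zero.
\end{theorem}

The idea is to cancel the imbalance by slightly rescaling the probabilities of some labels. There is room to do so only for labels that are not almost certain, so we first store a rough guess of the likely labels. A \emph{guess} is a set $R\subseteq\{1,\ldots,m\}$ of tasks that are predicted to return $+1$. The effect for a wrong prediction is $F_k^R=\I-E_k$ if $k\in R$, and $F_k^R=E_k$ otherwise.

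\begin{lemma}[A short list of guesses]\label{lem:guess}
Let $d\ge2$ and $0<\delta\le1/2$. There is a list of $d^{\,O(\log(1/\delta))}$ guesses such that, for every unit vector $\psi$, some $R$ in the list satisfies $\langle\psi|F_k^R|\psi\rangle\le2/3$ for all but at most $\delta m$ tasks.
\end{lemma}

We prove this in Appendix \ref{app:guess}, using the online learning method of Aaronson et al.\ \cite{online}.

\begin{proof}[Proof of Theorem \ref{thm:lone}]
Put $\eta=\eps/4$ and $\delta=\eta^2/2$, and assign to each balanced unit vector a guess from Lemma \ref{lem:guess}. For each guess that occurs, we construct a model that hard-wires the law and reproduces the vectors assigned to that guess. The direct sum of these models then handles all balanced pure states, and by mixing, all balanced states.

Fix $R$ and write $F_k=F_k^R$. By exchanging the two labels of every task if necessary, we may assume that $|R|\ge m/2$. Then $\frac1m\sum_kE_k-\frac12\I=H_1-H_2$, where
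\begin{align}
H_1=\frac1m\sum_{k\notin R}F_k+\Big(\frac{|R|}m-\frac12\Big)\I,\qquad H_2=\frac1m\sum_{k\in R}F_k
\end{align}
both lie between $0$ and $\I$. For balanced $\psi$ we can write $H_1^{1/2}\psi=hu$ and $H_2^{1/2}\psi=hv$, with $h\ge0$ and unit vectors $u,v$. We encode $\psi$ as
\begin{align}
\xi_\psi=\psi^{\otimes N}\otimes\sum_{j=0}^N\sqrt{\omega_j}\;|j\rangle\otimes u^{\otimes j}\otimes v^{\otimes(N-j)},
\end{align}
where $\omega_j\propto(4/5)^j$ is a probability distribution and $N$ is chosen below. Let $\Pi_j$ project onto the value $j$ of the counter register. For an operator $F$ on $\CC^d$, let $\bar F$ be its average over the first $N$ tensor factors.

\emph{New effects.} Define $f(t)=\min(1,5t/4)$ and $g(t)=\max(0,5t-4)$. Both map $[0,1]$ to itself, and $\frac45f(t)+\frac15g(t)=t$. The new effects for a wrong prediction are
\begin{align}
\tilde F_k=\bar F_k\otimes\I\quad(k\notin R),\qquad
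\tilde F_k=f(\bar F_k)\otimes(\I-\Pi_0)+g(\bar F_k)\otimes\Pi_0\quad(k\in R).
\end{align}
In the state $\xi_\psi$ they reproduce the original probabilities to within $|\omega_0-\frac15|\le(4/5)^N$. The corresponding effects $\tilde E_k$ for the label $+1$ have the imbalance
\begin{align}
\Delta=\frac1m\sum_k\tilde E_k-\frac12\I=\bar H_1\otimes\I-\frac1m\sum_{k\in R}\tilde F_k .
\end{align}

\emph{Bounding the imbalance.} We compare $\Delta$ with
\begin{align}
\Delta_0=\bar H_1\otimes(\I-\Pi_N)-\tfrac54\bar H_2\otimes(\I-\Pi_0).
\end{align}
For two balanced vectors $\psi,\psi'$, put $\alpha=\langle u'|u\rangle$ and $\beta=\langle v'|v\rangle$. Since $\frac54\omega_j=\omega_{j-1}$,
\begin{align}\label{eq:cancel}
\langle\xi_{\psi'}|\Delta_0|\xi_\psi\rangle=hh'\langle\psi'|\psi\rangle^{N-1}\Big(\sum_{j=0}^{N-1}\omega_j\alpha^{j+1}\beta^{N-j}-\sum_{j=1}^N\omega_{j-1}\alpha^j\beta^{N-j+1}\Big)=0 .
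\end{align}
For $k\in R$, the operator $\tilde F_k-\frac54\bar F_k\otimes(\I-\Pi_0)$ has norm at most one and vanishes on the spectral subspace $\bar F_k\le4/5$. If $\langle\psi|F_k|\psi\rangle\le2/3$, Hoeffding's inequality bounds the weight of $\psi^{\otimes N}$ outside this subspace by $e^{-8N/225}$. Hence, for every $\psi$ assigned to $R$,
\begin{align}\label{eq:small}
\|(\Delta-\Delta_0)\xi_\psi\|\le(4/5)^{N/2}+e^{-4N/225}+\delta\le\eta^2
\end{align}
for a suitable $N=O(\log(1/\eps))$. Now compress the $\tilde E_k$ to the span of these vectors $\xi_\psi$, which leaves their probabilities unchanged. By \eqref{eq:cancel} and \eqref{eq:small}, the compressed imbalance $\Delta'$ satisfies $\|\Delta'\xi_\psi\|\le\eta^2$.

\emph{Removing the imbalance.} Within this span, let $P$ be the spectral projection of $\Delta'$ for $[-\eta,\eta]$. Then $\|(\I-P)\xi_\psi\|\le\eta$. On the range of $P$ define
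\begin{align}
E_k'=\frac{P(\tilde E_k-\Delta'+\eta\I)P}{1+2\eta}.
\end{align}
These are effects, and their average is exactly $P/2$, so the zero-sum law is hard-wired. As the state for $\psi$ we use the normalisation of $P\xi_\psi$.

There are four sources of error: the value of $\omega_0$, the projection of the state, the subtraction of $\Delta'$, and the rescaling $t\mapsto(t+\eta)/(1+2\eta)$. Each contributes at most $\eta$, so (i) holds. Each guess uses dimension at most $(N+1)d^{2N}$, and the total is $d^{\,O(\log(1/\eps))}$.
\end{proof}

\section{Outlook}
The two encodings of \cite{bowles} can produce the same statistics, but at very different costs in memory. Leaving a single law to the states can save an exponential number of qubits. Classical and noncontextual models have no such saving, since for them hard-wiring changes the number of bits by at most a constant factor. For contextual models there is thus a concrete reason to prefer the state-based approach, despite the extra work of designing circuits that preserve the bias.

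Our bounds are worst-case statements about dimension, and they leave several questions open.
\begin{enumerate}[(a)]
\item Is the logarithm in Theorem \ref{thm:lone} necessary? We have no matching lower bound, and we do not know whether a lone law can always be hard-wired exactly in polynomial dimension.
\item What is the exponent when several laws are moved at once? Lemma \ref{lem:channel} cannot simply be iterated, because the approximate states need not obey the remaining laws.
\item For which state-based circuits can the optimal conversion be implemented with few gates, and how does it affect training?
\end{enumerate}
The second question is also one about eliminating several variables from a linear matrix inequality, and an answer would be useful outside machine learning.

\appendix
\section{Proof of Lemma \ref{lem:guess}}\label{app:guess}
Fix a unit vector $\psi$ and put $\beta=2/5$. A learner keeps an operator $K$, initially zero, and the state $\sigma=e^{\beta K}/\tr e^{\beta K}$. Its current guess is $R=\{k:\tr(\sigma E_k)\ge1/2\}$, so that $\tr(\sigma F_k^R)\le1/2$ for all $k$. Call task $k$ a \emph{mistake} if $\langle\psi|F_k^R|\psi\rangle>3/5$. When shown a task that is a mistake, the learner adds $F_k^R$ to $K$. Otherwise it does nothing.

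For any effect $F$ we have $e^{\beta F}\le\I+(e^\beta-1)F$. By the Golden--Thompson inequality, each update therefore multiplies $\tr e^{\beta K}$ by at most $(1+e^\beta)/2\le e^{\beta/2+\beta^2/8}$. After $t$ updates,
\begin{align}
e^{3\beta t/5}\le e^{\beta\langle\psi|K|\psi\rangle}\le\tr e^{\beta K}\le d\,e^{t(\beta/2+\beta^2/8)} .
\end{align}
Hence there are at most $L=\lceil50\ln d\rceil$ updates.

Show the learner independent, uniformly random tasks, and call a guess \emph{good} if at most $\delta m$ tasks are mistakes. Until the guess is good, each task causes an update with probability greater than $\delta$. The expected waiting time for a good guess is thus at most $L/\delta$. By Markov's inequality, a good guess appears within the first $\ell=\lceil2L/\delta\rceil$ tasks with probability at least $1/2$.

For a fixed sequence of $\ell$ tasks, the current guess depends on $\psi$ only through the positions of the updates made so far. The number of guesses that can appear, over all $\psi$, is therefore at most
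\begin{align}
\sum_{t\le L}\binom{\ell}{t}\le\Big(\frac{e\ell}L\Big)^L\le\Big(\frac9\delta\Big)^L .
\end{align}

Finally, take a set of $e^{O(d)}$ pure states that is $1/15$-dense in trace distance among all pure states. By the union bound, there are $O(d)$ sequences such that every state in this set reaches a good guess on at least one of them. List all guesses that can appear on these sequences. There are $O(d)(9/\delta)^L=d^{\,O(\log(1/\delta))}$ of them. Since $3/5+1/15=2/3$, the list has the required property for every unit vector. \qed

\end{document}
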